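# Online Semi-Supervised Learning with Optimal Graph Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an online semi-supervised learner must remember in order to predict with the harmonic solution. Valko, Kveton, Huang, and Ting (2010) replace the stream by $k$ centroids. On a $d$-dimensional manifold, they bound the squared quantization error by $O(k^{-2/d})$ times a factor that diverges as the regularizer vanishes. We give a deterministic algorithm that keeps $k$ weighted examples with nearly the same local moments as the stream. For Gaussian similarities and an analytic manifold, its error is $\exp(-\Omega(k^{1/d}))$ at every step of every stream. The bound needs no regularization and no assumption on the density or connectivity of the data. We also prove that this rate is optimal. For polynomially small error and a wide range of regularizers, our memory bound matches a lower bound for all streaming algorithms up to a constant factor, including its dependence on the kernel width.

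## 1 INTRODUCTION

Semi-supervised learning (SSL) uses unlabeled examples to compensate for a shortage of labels. A standard method connects the examples in a similarity graph and extends the labels by the harmonic solution (HS) (Zhu, Ghahramani, & Lafferty, 2003). In the online version of the problem, examples arrive one at a time, possibly in an adversarial order, and each must be labeled on arrival. The graph grows without limit, so the learner has to work with a summary of it.

Valko et al. (2010) summarize the stream by $k$ centroids with multiplicities. They split the error of their learner into the error of the offline HS, the cost of predicting online, and the cost of quantization. Only the last term depends on the summary. They bound it by $n_l c_u^{-2}\gamma_g^{-4}$ times a squared distance between Laplacians, where $n_l$ is the number of labels and $c_u$ and $\gamma_g$ are regularization parameters. After normalization, this squared distance is $O(k^{-2/d})$ if the $n$ examples lie on a $d$-dimensional manifold and all degrees are proportional to $n$. Their overall guarantee takes $\gamma_g=\Omega(n^{1/4})$, which drives every prediction to zero.

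Later work has reduced the cost of the HS in other ways. Spectral sparsification removes edges but keeps all $n$ vertices (Calandriello, Lazaric, & Valko, 2015; Calandriello, Koutis, Lazaric, & Valko, 2018). Fast solvers for kernel graphs also keep all points (Alman, Chu, Schild, & Song, 2020). Temporal label propagation is exact and uses little memory, but its graph joins two unlabeled examples only if they are close in time (Wagner, Guha, Kasiviswanathan, & Mishra, 2018). For the full similarity graph and memory independent of $n$, we know of no earlier improvement on the rate of Valko et al. (2010).

Much more is known about kernel sums. They are preserved by coresets (Karnin & Liberty, 2019; Phillips & Tai, 2020) and, to very high accuracy, by local moments (Greengard & Strain, 1991). Recent streaming bounds cover attention (Chen, Feng, Indyk, Kapralov, Kochetkova, & Prokhorov, 2026) and degree statistics of Gaussian graphs (Zhang, 2026). These results do not give the HS. It solves a linear system that can be arbitrarily ill-conditioned, and its values on old examples change with every new example.

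We propose a quantizer that partitions the data into small cells and preserves the moments of each cell. With $k$ stored examples, its predictions are within
$$\exp\big(-\Omega(k^{1/d})\big)$$
of the exact online HS, for every stream and every $\gamma_g\ge0$ (Proposition 2). Here $d$ is the dimension of an analytic manifold that contains the data, which the algorithm does not need to know. For arbitrary bounded data, the same bound holds with the ambient dimension in place of $d$. We then show that no quantization achieves a better rate, and that the memory of our learner is optimal among all streaming algorithms (Proposition 7).

The quantizer is assembled from known parts. Removing points while preserving moments is Carathéodory recombination (Litterer & Lyons, 2012), which has been applied to kernel quadrature (Hayakawa, Oberhauser, & Lyons, 2022) and to streams (Bělík, Chan, & Narayan, 2025). We select the moments by the approximate linear dependence test of Engel, Mannor, and Meir (2004). Our contributions are the lower bound and a stability bound for the HS that involves no condition number. The latter is related in spirit to the entrywise perturbation theory of Markov chains (O'Cinneide, 1993), but it allows the vertex set to change and depends on the number of cells instead of the number of vertices.

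Section 2 recalls the HS and its electric interpretation. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound.

We use the following notation. The examples $\mathbf x_t$ lie in the unit ball of $\mathbb R^b$ and have labels $y_t\in\{-1,1\}$. The labeled and unlabeled examples form the sets $l$ and $u$, and both kinds may arrive at any time. Similarities are $w_{ij}=w(\mathbf x_i,\mathbf x_j)=\exp(-\|\mathbf x_i-\mathbf x_j\|^2/2\sigma^2)$ with $0<\sigma\le1$. We write $\ell^*$ for the HS on all data, $\ell^{\mathrm o}[t]$ for the HS on the data seen up to time $t$, and $\ell^{\mathrm q}[t]$ for the HS on the quantized graph. Subscripts denote entries of these vectors.

## 2 REGULARIZED HARMONIC SOLUTION

We consider the problem
$$\min_\ell\ \sum_{i<j}w_{ij}(\ell_i-\ell_j)^2+\gamma_g\sum_i\ell_i^2+c_l\sum_{i\in l}(\ell_i-y_i)^2+c_u\sum_{i\in u}\ell_i^2,\tag{1}$$
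where $\gamma_g\ge0$, $0\le c_u\le c_l\le\infty$, and $c_l>0$. This covers both the hard constraints ($c_l=\infty$, $c_u=0$) and the soft constraints of Valko et al. (2010). We put $\gamma=\gamma_g+c_u$ and allow $\gamma=0$.

Problem (1) describes an electric network (Doyle & Snell, 1984). Each example is a vertex with a *mass* $v_i$, which equals 1 in (1). Two examples are joined by the conductance $C_{ij}=v_iv_jw_{ij}$. An unlabeled example is joined to a sink by the conductance $\gamma v_i$. A labeled example is joined to the sink by $\gamma_g$ and to its own terminal by $c_l$, and it is identified with the terminal if $c_l=\infty$. The sink and the terminals form the *boundary* and have the potentials $0$ and $y_i$. Let
$$\mathcal E(f,g)=\sum_{i<j}C_{ij}(f_i-f_j)(g_i-g_j).$$
The HS is the vector $\ell$ with these boundary values such that $\mathcal E(\ell,f)=0$ for every $f$ that vanishes on the boundary. On components that miss the boundary, we set all potentials to zero. The maximum principle gives $|\ell_i|\le1$. Identical unlabeled examples can be merged by adding their masses (Valko et al., 2010, Proposition 1).

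Let $o$ be a non-boundary vertex that is connected to the boundary. Its *Green function* $g$ vanishes on the boundary and satisfies $\mathcal E(g,f)=f_o$ for every $f$ that vanishes there. We need three standard facts about it.

**Lemma 1.** *(a) We have $0\le g\le g_o$. If the edges from $o$ to the boundary have total conductance at least $q>0$, then $g_o\le1/q$.*

*(b) For every $a\ge0$,*
$$\sum_{g_i>a\ge g_j}C_{ij}(g_i-g_j)\le1\qquad\text{and}\qquad\sum_{g_i\ge a>g_j}C_{ij}(g_i-g_j)\le1.$$

*(c) If $\ell'$ is the HS for other conductances $C'$ and the same boundary values, then $|\ell'_o-\ell_o|\le2g_o\sum_{i<j}|C_{ij}-C'_{ij}|$.*

**Proof:** Part (a) follows from the maximum principle and $1=\sum_iC_{oi}(g_o-g_i)\ge qg_o$. For (b), take $f$ to be the indicator of $\{g>a\}$ or of $\{g\ge a\}$. The second sum is empty if $a=0$. For (c), write $\ell'_o-\ell_o=\mathcal E(g,\ell'-\ell)=\mathcal E(g,\ell')=(\mathcal E-\mathcal E')(g,\ell')$. ∎

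## 3 ALGORITHM

The learner stores the labeled examples exactly and quantizes the unlabeled ones. Given a target accuracy $\varepsilon\le1/2$, it uses a range $\Lambda$ and a cell radius $\rho=\sigma^2/(16\Lambda)$. The choice $\Lambda=2$ is always valid, even for infinite streams. If $\gamma>0$ and the stream has at most $n$ examples, we may also take
$$\Lambda=\min\Big\{2,\ 2\sigma\sqrt{\ln\tfrac{8n^2}{\varepsilon\min\{\gamma,1\}}}\Big\}.\tag{2}$$
In both cases $\sigma\le\Lambda\le2$.

### 3.1 LOCAL MOMENTS

For a cell with center $\mathbf c$, define the local coordinates and the feature vector
$$\mathbf u(\mathbf x)=\Big(\frac{\mathbf x-\mathbf c}{4\rho},\ \frac{\|\mathbf x-\mathbf c\|^2}{8\rho^2}\Big)\in\mathbb R^{b+1},\qquad \phi(\mathbf x)=\big(\mathbf u(\mathbf x)^{\otimes p}\big)_{p\ge0}.$$
A weighted sum of feature vectors lists all moments of a weighted set of points. On the ball $\|\mathbf x-\mathbf c\|\le2\rho$ we have $\|\mathbf u\|^2\le1/2$, and so
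$$\langle\phi(\mathbf x),\phi(\mathbf x')\rangle=\frac1{1-\langle\mathbf u(\mathbf x),\mathbf u(\mathbf x')\rangle},\qquad\|\phi(\mathbf x)\|^2\le2.\tag{3}$$
All computations with features use (3). We write $\phi_s$ for the feature map of the $s$-th cell.

### 3.2 INCREMENTAL RECOMBINATION

Cell $s$ has a tolerance $\delta_s=\varepsilon/(400s^2)$, an ordered dictionary $D_s$, and a set $A_s$ of weighted representatives. The dictionary only grows, and it determines which moments are preserved. Figure 1 gives one step of the learner.

> **Inputs:** an example $\mathbf x_t$, the earlier labeled examples, and the cells $(\mathbf c_s,D_s,A_s)$
>
> **Algorithm:**
> 1. Compute the HS $\ell^{\mathrm q}[t]$ on the labeled examples, the weighted representatives, and $\mathbf x_t$. If $\mathbf x_t$ is labeled, store it and stop.
> 2. Find a cell $s$ with $\|\mathbf x_t-\mathbf c_s\|\le\rho$. If there is none, open an empty cell with center $\mathbf x_t$.
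> 3. If $\phi_s(\mathbf x_t)$ is farther than $\delta_s$ from $\operatorname{span}\phi_s(D_s)$, append $\mathbf x_t$ to $D_s$.
> 4. Let $\tilde\phi_t$ be the projection of $\phi_s(\mathbf x_t)$ on $\operatorname{span}\phi_s(D_s)$. Add $\mathbf x_t$ to $A_s$ with mass $v_t=1$.
> 5. If $|A_s|>|D_s|+1$, find $\beta\ne0$ with $\sum_{j\in A_s}\beta_j=0$ and $\sum_{j\in A_s}\beta_j\tilde\phi_j=0$. Set $v\leftarrow v-\beta\min_{\beta_j>0}v_j/\beta_j$ and delete the points of zero mass from $A_s$.
>
> **Outputs:** the prediction $\hat y_t=\operatorname{sgn}(\ell^{\mathrm q}_t[t])$ and the updated cells

Figure 1: One step of the online HS with moment-preserving quantization.

The vector $\tilde\phi_t$ is never updated, so projection errors do not accumulate. It is determined by $\mathbf x_t$ and the size of $D_s$ at time $t$, and only these are stored. With $k$ stored unlabeled examples, a step takes $O(b(k+n_l)^2+(k+n_l)^3)$ arithmetic operations.

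**Proposition 1.** *Let $\mu_s$ be the counting measure of the $m_s$ examples assigned to cell $s$ so far, and let $\nu_s$ be the measure of its weighted representatives. Then $\nu_s$ is nonnegative, has mass $m_s$, has at most $|D_s|+1$ atoms, and satisfies*
$$\Big\|\int\phi_s\,d(\mu_s-\nu_s)\Big\|\le2\delta_sm_s.$$

**Proof:** The vectors $(1,\tilde\phi_j)$ lie in a space of dimension $|D_s|+1$, so $\beta$ exists in step 5. It has a positive entry because its entries sum to zero. The update keeps the masses nonnegative, removes a point, and preserves $\sum_jv_j$ and $\sum_jv_j\tilde\phi_j$. Hence $\mu_s$ and $\nu_s$ have the same mass and the same integral of $\tilde\phi$. Finally, $\|\tilde\phi_j-\phi_s(\mathbf x_j)\|\le\delta_s$ by step 3. ∎

## 4 THEORETICAL ANALYSIS

We call a set $\mathcal M$ *$d$-analytic* if it is contained in finitely many sets $\psi([-1,1]^d)$, where each $\psi$ is real-analytic near the cube and bi-Lipschitz on it. Every compact real-analytic $d$-dimensional submanifold is $d$-analytic, and the whole unit ball is $b$-analytic. The following is our main result.

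**Proposition 2.** *For every stream and every time $t$, the algorithm in Figure 1 satisfies*
$$|\ell^{\mathrm q}_t[t]-\ell^{\mathrm o}_t[t]|\le\varepsilon.\tag{4}$$
*If the unlabeled examples lie in a $d$-analytic set $\mathcal M$, it stores*
$$k=O\Big(\Big(\frac{\Lambda}{\sigma^2}\ln\frac1{\sigma\varepsilon}\Big)^{d}\Big)\tag{5}$$
*of them, where the constant depends only on $\mathcal M$. Moreover,*
$$\Big(\frac1n\sum_{t=1}^n(\ell^{\mathrm q}_t[t]-y_t)^2\Big)^{\frac12}\le\Big(\frac1n\sum_{t=1}^n(\ell^*_t-y_t)^2\Big)^{\frac12}+\Big(\frac1n\sum_{t=1}^n(\ell^{\mathrm o}_t[t]-\ell^*_t)^2\Big)^{\frac12}+\varepsilon.\tag{6}$$

Inequality (6) follows from (4) and the triangle inequality. We prove (4) in Section 4.1 and (5) in Section 4.2. Section 4.3 treats the middle term of (6).

### 4.1 BOUNDING $|\ell^{\mathrm q}_t[t]-\ell^{\mathrm o}_t[t]|$

We move continuously from the true graph to the quantized one and differentiate the prediction. The derivative is a quadrature error, weighted by the currents of the Green function. Matching moments makes the quadrature error small. The Green function can be arbitrarily large, but Lemma 1(b) bounds the currents at each cell by a constant.

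Let $\mathcal A$ be the space of power series $F=\sum_{p\ge0}\langle T_p,\mathbf u^{\otimes p}\rangle$ with symmetric tensors $T_p$ and finite norm $\|F\|_{\mathcal A}=\sum_p\|T_p\|_F$. The Frobenius norm is multiplicative under tensor products and does not increase under symmetrization. So $\mathcal A$ is a Banach algebra. We view its elements as functions of $\mathbf x$ on the ball $\|\mathbf x-\mathbf c\|\le2\rho$. Since $F(\mathbf x)=\langle(T_p)_p,\phi(\mathbf x)\rangle$, every signed measure $\xi$ on this ball satisfies
$$\Big|\int F\,d\xi\Big|\le\|F\|_{\mathcal A}\,\Big\|\int\phi\,d\xi\Big\|.\tag{7}$$

**Lemma 2.** *If $\|\mathbf x_i-\mathbf c\|\le\Lambda$, then $E_i(\mathbf x)=w(\mathbf x_i,\mathbf x)/w(\mathbf x_i,\mathbf c)$ satisfies $\|E_i-1\|_{\mathcal A}\le1/2$. In particular, $E_i(\mathbf x)\ge1/2$ whenever $\|\mathbf x-\mathbf c\|\le2\rho$.*

**Proof:** We have $E_i=\exp\langle\mathbf a,\mathbf u\rangle$ with $\mathbf a=\sigma^{-2}\big(4\rho(\mathbf x_i-\mathbf c),-4\rho^2\big)$. Since $\|\mathbf a\|\le1/4+1/64$, we get $\|E_i-1\|_{\mathcal A}=e^{\|\mathbf a\|}-1\le1/2$. ∎

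**Proposition 3.** *For each cell $s$, let $\mu_s$ and $\nu_s$ be nonnegative measures of the same mass $m_s>0$, supported on finitely many points of the unit ball within $2\rho$ of $\mathbf c_s$. Suppose that $\|\int\phi_s\,d(\mu_s-\nu_s)\|\le\eta_sm_s$. Consider two networks that share the labeled examples and the newest example $o$, and whose other examples are given by $\sum_s\mu_s$ and $\sum_s\nu_s$. If $\Lambda=2$, their harmonic solutions at $o$ differ by at most $48\sum_s\eta_s$. If $\gamma>0$ and the total mass is at most $n$, they differ by at most*
$$48\sum_s\eta_s+\frac{4n^2}{\gamma}e^{-\Lambda^2/4\sigma^2}.$$

**Proof:** We may assume that there is a labeled example and that $o$ is not on the boundary.

*Interpolation.* For $\theta\in[0,1]$, form a network that contains the atoms of $(1-\theta)\mu_s$ and of $\theta\nu_s$ as separate vertices. We call them the vertices of cell $s$. The conductance between such a vertex $j$ and any other vertex $i$ is $v_j\kappa_i(\mathbf x_j)$. Here $\kappa_i=v_iw(\mathbf x_i,\cdot)$ if $i$ is an example, $\kappa_i=\gamma$ if $i$ is the sink, and $\kappa_i=0$ otherwise. The harmonic equation at $j$ reads
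$$\sum_i\kappa_i(\mathbf x_j)(\ell_i-\ell_j)=0.\tag{8}$$
We impose (8) even when $v_j=0$. Each such equation gives positive weight to a labeled example, so by the maximum principle the system is nonsingular for all $\theta\in[0,1]$. Thus $\ell_o$ is smooth in $\theta$. Vertices of zero mass do not affect the others, so the values at $\theta=0$ and $\theta=1$ are the two that we want to compare.

Fix $\theta\in(0,1)$, let $g$ be the Green function of $o$, and denote derivatives in $\theta$ by dots. Differentiating $\mathcal E(\ell,f)=0$ and then setting $f=g$ gives
$$\dot\ell_o=-\dot{\mathcal E}(\ell,g)=-\sum_j\dot v_jZ_j,\qquad Z_j=\sum_i\kappa_i(\mathbf x_j)(\ell_i-\ell_j)(g_i-g_j),\tag{9}$$
where $j$ ranges over the vertices of all cells.

*Currents at a cell.* Fix a cell $s$. Let $I$ consist of the sink and the examples within $\Lambda$ of $\mathbf c_s$. It contains the vertices of the cell. Let $a$ be a median of $g$ over these vertices, so that those with $g_j\le a$ and those with $g_j\ge a$ each have mass at least $m_s/2$. By Lemmas 1(b) and 2,
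$$1\ge\sum_{i\in I:\,g_i>a}\ \sum_{j\text{ in the cell}:\,g_j\le a}v_j\kappa_i(\mathbf x_j)(g_i-g_j)\ge\frac{m_s}4\sum_{i\in I}\kappa_i(\mathbf c_s)(g_i-a)_+.$$
The other inequality of Lemma 1(b) gives the same bound for $(a-g_i)_+$. Therefore
$$m_s\sum_{i\in I}\kappa_i(\mathbf c_s)\,|g_i-a|\le8.\tag{10}$$

*Separating the distant vertices.* Define the averages
$$H(\mathbf x)=\frac{\sum_{i\in I}\kappa_i(\mathbf x)\ell_i}{\sum_{i\in I}\kappa_i(\mathbf x)},\qquad G(\mathbf x)=\frac{\sum_{i\in I}\kappa_i(\mathbf x)g_i}{\sum_{i\in I}\kappa_i(\mathbf x)},$$
and let $j$ be a vertex of the cell. By (8), we may replace $g_j$ by $G(\mathbf x_j)$ in $Z_j$. In the part of the sum over $I$, we may next replace $\ell_j$ by $H(\mathbf x_j)$, because $\sum_{i\in I}\kappa_i(g_i-G)=0$. In the same part we may then replace $G(\mathbf x_j)$ by $a$, because $\sum_{i\in I}\kappa_i(\ell_i-H)=0$. So $Z_j=F(\mathbf x_j)+R_j$, where
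$$F=\sum_{i\in I}(g_i-a)\,\kappa_i\,(\ell_i-H),\qquad R_j=\sum_{i\notin I}\kappa_i(\mathbf x_j)(\ell_i-\ell_j)\big(g_i-G(\mathbf x_j)\big).$$

*The term $F$.* Put $E_i=1$ for the sink. Then $H=\sum_ip_i\ell_iE_i/\sum_ip_iE_i$ for the probability vector $p_i\propto\kappa_i(\mathbf c_s)$ on $I$. By Lemma 2, the numerator has norm at most $3/2$. The denominator is within $1/2$ of $1$, so its inverse has norm at most 2 by the Neumann series. Hence $\|H\|_{\mathcal A}\le3$ and $\|E_i(\ell_i-H)\|_{\mathcal A}\le6$. Now (10) gives $\|F\|_{\mathcal A}\le48/m_s$, and (7) gives
$$\Big|\sum_{j\text{ in the cell}}\dot v_jF(\mathbf x_j)\Big|=\Big|\int F\,d(\nu_s-\mu_s)\Big|\le48\eta_s.$$

*The term $R_j$.* If $\Lambda=2$, then $I$ contains all examples and $R_j=0$. In general, examples outside $I$ are at distance at least $\Lambda-2\rho\ge7\Lambda/8$ from $\mathbf x_j$. If $\gamma>0$, then $0\le g\le1/\gamma$ by Lemma 1(a). Thus $|R_j|\le2n\gamma^{-1}e^{-\Lambda^2/4\sigma^2}$, while $\sum_j|\dot v_j|\le2n$.

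We substitute these bounds in (9) and integrate over $\theta$. ∎

By Proposition 1, we can take $\eta_s=2\delta_s$, and $96\sum_s\delta_s<0.4\varepsilon$. If $\Lambda<2$, the choice (2) makes the additional term at most $\varepsilon/2$. This proves (4).

### 4.2 BOUNDING $k$

We first show that the features in a cell are close to a small subspace. We then show that the greedy dictionary is not much larger than this subspace.

**Lemma 3.** *Let $\mathcal M$ be $d$-analytic and $\eta\le1/2$. For every center $\mathbf c$, there is a subspace of dimension $O(\ln^d(1/\eta))$ that is within $\eta$ of $\phi(\mathbf x)$ for all $\mathbf x\in\mathcal M$ with $\|\mathbf x-\mathbf c\|\le3\rho/2$. The constant depends only on $\mathcal M$.*

**Proof:** It suffices to treat one map $\psi$. By compactness, there is $B\ge1$ with two properties. First, $\|\psi(\mathbf p)-\psi(\mathbf p')\|\ge\|\mathbf p-\mathbf p'\|_\infty/B$ on the cube. Second, $\psi$ extends holomorphically to the polydisc of radius $1/B$ around every $\mathbf p$ in the cube, where it satisfies $\|\psi(\zeta)-\psi(\mathbf p)\|\le B\|\zeta-\mathbf p\|_\infty$.

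Let $r=\rho/(2B)$. The parameters $\mathbf p$ with $\|\psi(\mathbf p)-\mathbf c\|\le3\rho/2$ form a set of $\ell_\infty$-diameter at most $6B^2r$. Cover it by $O(1)$ cubes of half-side $r/2$ with centers in the set. On the polydisc of radius $r$ around such a center, $\|\psi(\zeta)-\mathbf c\|\le2\rho$. Reading the last coordinate of $\mathbf u$ as a sum of squares, we see that $\mathbf u\circ\psi$ is holomorphic there and has squared norm at most $1/2$. So $\phi\circ\psi$ is holomorphic and has norm at most $\sqrt2$.

By Cauchy's estimate, its Taylor coefficient with multi-index $\mathbf m$ has norm at most $\sqrt2\,r^{-|\mathbf m|}$. On the small cube, the terms with $\max_im_i\ge p$ therefore sum to at most $\sqrt2\,d\,2^{d-p}$. This is at most $\eta$ for some $p=O(\ln(1/\eta))$. The remaining $p^d$ coefficients of each cube are real vectors, and together they span the required subspace. ∎

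The next proof uses a determinant argument from the analysis of greedy reduced bases (DeVore, Petrova, & Wojtaszczyk, 2013).

**Proposition 4.** *If the unlabeled examples lie in a $d$-analytic set, there are $N=O(\rho^{-d})$ cells, and $|D_s|=O(\ln^d(1/\delta_s))$ for each of them.*

**Proof:** The centers are $\rho$-separated and lie in finitely many Lipschitz images of a cube, which bounds $N$. Let $m$ be the dimension in Lemma 3 for $\eta=\delta_s^2/3$, and suppose that $D_s$ reaches size $2m$. Each dictionary feature is farther than $\delta_s$ from the span of the earlier ones, so their Gram determinant exceeds $\delta_s^{4m}$.

The eigenvalues of the Gram matrix sum to at most $4m$ by (3). The $m$ smallest sum to at most $2m\eta^2$ by the Eckart–Young theorem. Applying the inequality of arithmetic and geometric means to each half bounds the determinant by $4^m(2\eta^2)^m=(8/9)^m\delta_s^{4m}$. This is a contradiction. ∎

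Each center is the first point of its dictionary. So the learner stores at most $\sum_s(2|D_s|+1)=O(\rho^{-d}\ln^d(N/\varepsilon))$ unlabeled examples. Since $\rho^{-1}=16\Lambda/\sigma^2\le32/\sigma^2$, this proves (5) and completes the proof of Proposition 2.

### 4.3 BOUNDING $\frac1n\sum_{t=1}^n(\ell^{\mathrm o}_t[t]-\ell^*_t)^2$

This term does not involve the quantizer, and any bound on it can be used in (6). Valko et al. (2010) control it by shrinking both solutions to zero. For streams in random order, shrinkage is unnecessary. We state this for labels whose masses grow with the data, as in Shi, Osher, and Zhu (2017), because with few labels of fixed mass the HS flattens to a constant (Nadler, Srebro, & Zhou, 2009). Proposition 2 with $\Lambda=2$ still applies, since its proof allows any positive masses on the labels.

**Proposition 5.** *Let $n_l$ labeled examples be given in advance, with hard constraints, $\gamma=0$, and mass $t/n_l$ each at time $t$. Let $n$ unlabeled examples arrive in uniformly random order, and put $\ell^*=\ell^{\mathrm o}[n]$. If $\frac1{n_l}\sum_{j\in l}w_{ij}\ge w_0$ for every unlabeled $i$, then*
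$$\mathbb E\,\frac1n\sum_{t=1}^n(\ell^{\mathrm o}_t[t]-\ell^*_t)^2\le\frac{4(1+\ln n)}{w_0^2\,n}.$$

**Proof:** Let $L_t$ be the Laplacian of the first $t$ unlabeled examples, and let $Q$ be diagonal with entries $\frac1{n_l}\sum_{j\in l}w_{ij}$. Put $a_{ij}=w_{ij}(\ell^*_j-\ell^*_i)\in[-2,2]$. Subtracting the harmonic equations at times $t$ and $n$ gives, on the first $t$ examples,
$$(L_t/t+Q)(\ell^{\mathrm o}[t]-\ell^*)=\mathbf r,\qquad r_i=\frac1t\sum_{j\le t}a_{ij}-\frac1n\sum_{j\le n}a_{ij}.$$
Given example $i$, the other $t-1$ examples are a sample without replacement. So $r_i$ has mean at most $2/t$ in absolute value and variance at most $4(t-1)/t^2$, and $\mathbb E r_i^2\le4/t$. All eigenvalues of $L_t/t+Q$ are at least $w_0$. By exchangeability, $\mathbb E(\ell^{\mathrm o}_t[t]-\ell^*_t)^2\le4/(w_0^2t)$, and we sum over $t$. ∎

### 4.4 DISCUSSION

For fixed $\sigma$, Proposition 2 gives the quantization error $\exp(-\Omega(k^{1/d}))$, uniformly in $n$, $n_l$, $c_l$, $c_u$, and $\gamma_g$. Thus $O(\ln^dn)$ examples suffice for any polynomially small error. In the setting of Proposition 5 with fixed $w_0$, the learner then tracks the unregularized offline HS with mean squared error $O(\ln n/n)$.

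For narrow kernels, define
$$k_*=\Big(\frac1\sigma\,\min\Big\{\frac1\sigma,\sqrt{\ln n}\Big\}\,\ln n\Big)^d.\tag{11}$$
Suppose that $\varepsilon,\sigma\ge n^{-O(1)}$. Then (2) and (5) give $k=O(k_*)$ whenever $\gamma\ge n^{-O(1)}$ or $\sigma^2\ln n\ge1$.

In this regime, the summary kept between steps fits in $O(k_*\ln n)$ bits. Let $C$ be a large integer constant. Before step 2, round the coordinates of $\mathbf x_t$ toward zero to multiples of $n^{-C}$. After step 5, round all masses in the cell but one down to such multiples, and give the remainder to the last. On the ball of radius $2\rho$, the map $\phi$ is $O(1/\rho)$-Lipschitz, because $\|\mathbf u^{\otimes p}-\mathbf u'^{\otimes p}\|\le p\,2^{-(p-1)/2}\|\mathbf u-\mathbf u'\|$. So each insertion adds at most $n^{O(1)-C}$ to the moment error. Proposition 3 then applies with $\eta_s=2.5\delta_s$, which still gives (4). Proposition 4 also remains valid if we apply Lemma 3 to the unrounded points with $\eta=\delta_s^2/6$.

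## 5 LOWER BOUND

We now show that $k_*$ points and $k_*\ln n$ bits are necessary, up to constant factors. Throughout this section, the data lie in the unit ball of $\mathbb R^d$, the constraints are hard, and
$$n\ge n_0,\qquad n^{-\alpha}\le\sigma\le\sigma_0,\qquad0\le\gamma\le\sqrt n,\tag{12}$$
where $\alpha,\sigma_0,n_0>0$ depend only on $d$.

### 5.1 HARD STREAMS

The adversary first sends unlabeled examples on a grid. Later, it places two heavy unlabeled clusters at points where the influences of the labels cancel. The current from each grid point then splits between the clusters according to a sigmoid. Sums of sigmoids determine a measure through its Fourier transform (Cybenko, 1989), and we use a quantitative form of this argument.

**Proposition 6.** *Under (12), there are $\exp(\Omega(k_*\ln n))$ unlabeled prefixes and at most $n^2$ suffixes, each with $2d+1$ labeled examples, with the following properties. Every prefix followed by any suffix has length at most $n$. For any two distinct prefixes, there is a suffix for which the two harmonic solutions at the last example differ by at least $n^{-2}$. If $\sigma^2\ln n\ge1$, the labeled examples can instead be fixed and given in advance.*

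**Proof:** Let $P=n^\alpha$ and $\lambda=\ln P$. In expressions $P^{O(1)}$, the exponent depends on $d$ but not on $\alpha$. We choose $\alpha\le1$ so small that the finitely many such factors below are at most $n^{1/10}$. Put
$$r=\min\{\sigma\sqrt\lambda,\ 1/(2\sqrt d)\},\qquad J=\lceil\lambda r^2/\sigma^2\rceil\le\lambda^2+1,$$
and choose $\sigma_0$ and $n_0$ so that $r^2/\sigma^2\ge4\ln(4d)$.

*One block.* A block lies in the cube $\|\mathbf x\|_\infty\le r$, where all similarities are at least $P^{-2d}$. It has the label $+1$ at the origin and the label $-1$ at each $\pm r\mathbf e_i$. Let
$$f(\mathbf x)=\sum_{j\in l}y_jw(\mathbf x,\mathbf x_j)=w(\mathbf x,\mathbf 0)\Big(1-\sum_{i,\pm}e^{(\pm rx_i-r^2/2)/\sigma^2}\Big),\qquad q(\mathbf x)=\gamma+\sum_{j\in l}w(\mathbf x,\mathbf x_j).$$
The function $f$ is even and at most 1. It is at least $P^{-2d}/2$ when $\|\mathbf x\|_\infty\le r/4$, and it is nonpositive when $\|\mathbf x\|_\infty=r/2$. So every ray from the origin contains a point $\mathbf z$ with $r/4<\|\mathbf z\|_\infty\le r/2$ and $f(\mathbf z)=f(-\mathbf z)=0$.

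A prefix puts $\mu(\mathbf x)\in\{0,\dots,\lfloor P\rfloor\}$ examples at each point of the grid $\Gamma=\frac r{4J}\{0,\dots,J-1\}^d$. For each frequency $\zeta\in\frac{8\pi}r\{0,\dots,J-1\}^d$, fix a point $\mathbf z$ as above on a ray that contains $\zeta$. A suffix consists of the labels, $M=\lceil n^{3/4}\rceil$ unlabeled copies of $-\mathbf z$, and $M'$ unlabeled copies of $\mathbf z$, where $1\le M'\le n/2$. It may end with either $\mathbf z$ or $-\mathbf z$.

*What the predictions reveal.* After merging copies, the harmonic equation at an unlabeled location $\mathbf x$ is
$$\sum_{\mathbf x'}v_{\mathbf x'}w(\mathbf x,\mathbf x')(\ell_{\mathbf x}-\ell_{\mathbf x'})+q(\mathbf x)\ell_{\mathbf x}=f(\mathbf x),\tag{13}$$
where $\mathbf x'$ ranges over unlabeled locations. Since $f\ge0$ at these locations, also $\ell\ge0$ there. Summing (13) with the weights $v_{\mathbf x}$ gives $Mq(-\mathbf z)\ell_{-\mathbf z}\le\sum_\Gamma\mu f\le P^{O(1)}$. At the location $\mathbf x$ where $\ell$ is largest, (13) gives $Mw(\mathbf x,-\mathbf z)(\ell_{\mathbf x}-\ell_{-\mathbf z})\le1$. Hence $0\le\ell\le P^{O(1)}/M$ at all unlabeled locations.

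At $\mathbf z$, equation (13) reads
$$Y:=Mw(\mathbf z,-\mathbf z)(\ell_{\mathbf z}-\ell_{-\mathbf z})+q(\mathbf z)\ell_{\mathbf z}=\sum_{\mathbf x\in\Gamma}\mu(\mathbf x)w(\mathbf x,\mathbf z)(\ell_{\mathbf x}-\ell_{\mathbf z}).\tag{14}$$
Since $q/M=O(n^{-1/4})$, it follows that $M|\ell_{\mathbf z}-\ell_{-\mathbf z}|\le P^{O(1)}n^{-1/4}$. At $\mathbf x\in\Gamma$, equation (13) therefore gives
$$\big[M'w(\mathbf x,\mathbf z)+Mw(\mathbf x,-\mathbf z)\big](\ell_{\mathbf x}-\ell_{\mathbf z})=f(\mathbf x)\pm P^{O(1)}n^{-1/4}.$$
Let $S(\tau)=1/(1+e^{-\tau})$, and note that $w(\mathbf x,\mathbf z)/w(\mathbf x,-\mathbf z)=e^{2\langle\mathbf x,\mathbf z\rangle/\sigma^2}$. Substituting in (14) yields
$$M'Y=\Psi_\mu\Big(\ln\frac{M'}M\Big)\pm P^{O(1)}n^{-1/4},\qquad\Psi_\mu(\tau)=\sum_{\mathbf x\in\Gamma}\mu(\mathbf x)f(\mathbf x)\,S\Big(\tau+\frac{2\langle\mathbf x,\mathbf z\rangle}{\sigma^2}\Big).\tag{15}$$

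*Separating two prefixes.* Let $\mu\ne\mu'$ and $\xi=(\mu-\mu')f$. By discrete Fourier inversion, one of our frequencies satisfies
$$\Big|\sum_{\mathbf x\in\Gamma}\xi(\mathbf x)e^{\mathrm i\langle\zeta,\mathbf x\rangle}\Big|\ge\max_\Gamma|\xi|\ge P^{-2d}/2.$$
Take the corresponding $\mathbf z$ and write $\zeta=2\omega\mathbf z/\sigma^2$. Then $0\le\omega\le16\pi(J-1)\sigma^2/r^2\le16\pi\lambda$. The Fourier transform of the logistic density $S'$ is $\pi\omega/\sinh(\pi\omega)\ge e^{-\pi\omega}$. Thus $\Psi=\Psi_\mu-\Psi_{\mu'}$ satisfies
$$\Big|\int_{\mathbb R}\Psi'(\tau)e^{-\mathrm i\omega\tau}d\tau\Big|=\frac{\pi\omega}{\sinh\pi\omega}\,\Big|\sum_{\mathbf x\in\Gamma}\xi(\mathbf x)e^{\mathrm i\langle\zeta,\mathbf x\rangle}\Big|\ge P^{-O(1)}.$$
Since $2|\langle\mathbf x,\mathbf z\rangle|/\sigma^2\le d\lambda/4$, we have $|\Psi'(\tau)|\le P^{O(1)}e^{-|\tau|}$. So for some $T=O(\lambda)$, the integral over $[-T,T]$ has at least half of this modulus. Integration by parts bounds that integral by $(2+2T\omega)\max_{|\tau|\le T}|\Psi(\tau)|$. Hence $|\Psi(\tau)|\ge P^{-O(1)}$ for some $|\tau|\le T$.

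Take $M'=\lceil Me^\tau\rceil$, which is at most $n/2$. Then $|\ln(M'/M)-\tau|\le P^{O(1)}/M$. By (15) and the bound on $\Psi'$, the values of $M'Y$ for the two prefixes differ by at least $n^{-1/10}/2$ when $n$ is large. Now $M'Y$ is a linear form in $(\ell_{\mathbf z},\ell_{-\mathbf z})$. Its coefficients do not depend on the prefix, and their absolute values sum to at most $2n^{7/4}$. So $\ell_{\mathbf z}$ or $\ell_{-\mathbf z}$ differs by at least $2n^{-2}$ between the two prefixes.

*Many blocks.* Center $K$ blocks at a maximal $\Delta$-separated subset of the ball of radius $1/2$, where $\Delta=(2\sqrt d+5)\sigma\sqrt{\ln n}$. They lie in the unit ball. By comparing volumes, $K\ge\max\{1,(2\Delta)^{-d}\}=\Omega(r^{-d})$ and $K\le P^{O(1)}$. A prefix now chooses $\mu$ in every block, and a suffix uses a single block.

Different blocks are at distance at least $5\sigma\sqrt{\ln n}$, so the edges between them have total conductance at most $n^{-10}$. By Lemma 1(a,c), these edges change the last prediction by at most $2P^{2d}n^{-10}$. A gap of $n^{-2}$ remains.

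A prefix has length at most $KJ^dP\le n^{1/10}$, and there are at most $KJ^dn\le n^2$ suffixes. The logarithm of the number of prefixes is at least
$$KJ^d\lambda=\Omega\big((\lambda r/\sigma^2)^d\lambda\big)=\Omega(k_*\ln n).$$
If $\sigma^2\ln n\ge1$, then $r=\Omega(1)$. One block then suffices, and all suffixes have the same labels. ∎

### 5.2 MEMORY OF ONLINE LEARNERS

**Proposition 7.** *Assume (12).*

*(a) Suppose that a one-pass learner, possibly randomized, outputs predictions $\hat\ell_t$ with $\mathbb E\frac1n\sum_t(\hat\ell_t-\ell^{\mathrm o}_t[t])^2\le n^{-8}$ on every stream of length $n$ with $2d+1$ labels. Then it keeps $\Omega(k_*\ln n)$ bits between steps in the worst case.*

*(b) Suppose that every unlabeled prefix can be replaced by $k$ points of the unit ball, with nonnegative masses of total at most $n$, so that no later prediction of the HS up to time $n$ changes by more than $n^{-4}$. Then $k=\Omega(k_*)$.*

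**Proof:** (a) Pad the streams of Proposition 6 at the end to length $n$. By Markov's inequality, a given prediction errs by $n^{-2}/2$ or more with probability at most $4n^{-3}$. So for each prefix, the learner is more accurate than this at the ends of all suffixes with probability at least $1-4/n\ge1/2$. Fix the random bits so that this holds for half of the prefixes. Two such prefixes of equal length cannot lead to the same memory state. There are at most $n$ lengths, so there are $\exp(\Omega(k_*\ln n))$ states.

(b) Since $k_*=O(n)$, we may assume that $k\le n$. Round the coordinates and masses toward zero to multiples of $n^{-10}$. This changes the conductances by $O(n^{-7})$ in total. By Lemma 1(a,c), it changes the prediction at the end of any suffix by at most $n^{-4}$. Since $4n^{-4}<n^{-2}$, distinct prefixes have distinct rounded summaries. There are only $n^{O(k)}$ such summaries. ∎

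Together with Section 4.4, this determines the memory needed for error $n^{-C}$, for any constant $C\ge4$. Under (12), it is $\Theta(k_*)$ weighted points and $\Theta(k_*\ln n)$ bits in addition to the labels, provided that $\gamma\ge n^{-O(1)}$ or $\sigma^2\ln n\ge1$. In particular, for fixed $\sigma\le\sigma_0$ and fixed $\gamma\ge0$, the best worst-case error of a quantized graph with $k$ unlabeled vertices is $\exp(-\Theta(k^{1/d}))$.

The bound also separates the HS from kernel sums. For fixed $\sigma$, a Taylor expansion preserves all Gaussian sums up to error $n^{-C}$ with $O((\ln n/\ln\ln n)^d)$ numbers of $O(\ln n)$ bits each. By Proposition 7, no summary of that size preserves the HS to the same accuracy.

## 6 CONCLUSION

We have shown that preserving local moments makes the quantization error of the online HS exponentially small in $k^{1/d}$, and that this rate cannot be improved. The guarantee holds at every step of every stream. It needs no regularization, so the regularizer can be chosen for statistical reasons alone.

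Our results concern Gaussian similarities and the unnormalized Laplacian, and the constants can grow quickly with the dimension. For manifolds that are smooth but not analytic, we obtain the exponent $1/b$ instead of $1/d$. When $\gamma=0$ and $\sigma^2\ln n\ll1$, our lower and upper bounds scale as $\sigma^{-d}$ and $\sigma^{-2d}$ up to logarithms. Closing this gap and evaluating the algorithm on real streams remain open.
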